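# The Price of Nonnegative Weights in Intersecting Community Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An intersecting community graph (ICG) approximates a graph of density $p$ to relative cut error $\epsilon$ with $K=O(1/(p\epsilon^2))$ communities, but it may give pairs of nodes negative weight. We ask how many communities are needed when the total negative weight is at most $\tau$ times the number of edges. Put $\delta=\epsilon+\tau$. For $\delta\le1$ and $p\le1/2$, we prove a regularity lemma with hard communities and
$$\log K=O\big(\delta^{-1/2}\log(1/p)\log(2+\tau/\epsilon)\big).$$
For small $\delta$ and $p\le\delta^{1/4}$, we construct graphs showing that this bound on $\log K$ is optimal up to a factor $O(\log(1/\delta))$, even against arbitrary symmetric matrices of rank $K$. Thus, for $p\le\epsilon^{1/4}$, the worst-case size of a nonnegative ICG is $(1/p)^{\epsilon^{-1/2+o(1)}}$ as $\epsilon\to0$. For small fixed $\tau>0$ and $\epsilon\le\tau$, it is $(1/\epsilon)^{\Theta(\log(1/p))}$. For dense graphs and $\tau=0$, we place it between $2^{\Omega(\epsilon^{-2/5})}$ and $2^{O(\epsilon^{-1/2})}$.

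## 1 Introduction

A message-passing layer on a graph with $N$ nodes and $E$ edges takes time proportional to $E$. Finkelshtein, Ceylan, Bronstein and Levie [1] proposed to replace the graph by an ICG, a linear combination of $K$ cliques, on which a layer takes time proportional to $NK$. Their regularity lemma gives cut error $\epsilon$ with $K=O(1/(p\epsilon^2))$, where $p=E/N^2$. At fixed accuracy the replacement therefore pays off once $E\gg N^{3/2}$, which they call the semi-dense regime.

The cliques have coefficients of both signs, so the resulting matrix need not be a weighted graph: some of its *entries* may be negative. It is natural to hope that a more careful construction removes these entries at little cost. In this paper we show that it cannot, and we measure the cost.

**Context.** Nonnegative entries are needed to read an ICG as a stochastic block model, to sample edges from it, or to run a random walk on it. The subgraph SGD guarantee in [1, Proposition E.1] assumes that all entries lie in $[0,1]$. The best bound we know of for nonnegative approximation is $K\le(2/p)^{O(1/\epsilon^2)}$, obtained from partitions into disjoint blocks [2, 6]. We constrain only the entries, and leave the signs of the clique coefficients free.

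**Challenges and techniques.** There are two questions to answer.

*How can we control signs without destroying low rank?* Clipping the entries can raise the rank drastically. Entrywise polynomials behave better, because the entrywise product of two cliques is again a clique. By minimax duality, it is enough to pass one test at a time. For each test we use a Chebyshev polynomial near the end of its interval, where degree $\ell$ resolves scale $\ell^{-2}$. This produces the exponent $1/2$. We then spend the permitted negative weight on an odd power of the test.

*How can cut error force a large rank, when low-rank signed approximations always exist?* We take the edges to be the zeros of a simple sum of squares. Cut-closeness keeps the average of this sum small, so a matrix with little negative weight must put almost all its mass on pairs that are nearly edges. It then correlates with a matrix of exponentially small relative spectral norm.

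**Contributions.**

- We prove a weak regularity lemma with a prescribed budget of negative weight (Theorem 3.1). With no negative weight, it improves the exponent $\epsilon^{-2}$ to $\epsilon^{-1/2}$.
- For small $\delta$, we prove a lower bound that matches the exponent up to $O(\log(1/\delta))$ when $p\le\delta^{1/4}$, and a weaker stretched-exponential bound for dense graphs (Theorem 3.2).
- We show that the semi-dense guarantee depends on negative entries. For every edge exponent strictly between $3/2$ and $5/3$, and a small enough constant error, nonnegative ICGs can need more communities than the degree (Theorem 4.1).

## 2 A primer on ICGs, the cut metric and negative mass

**Graphs.** A graph is simple and undirected, with adjacency matrix $A\in\{0,1\}^{N\times N}$. We write $E=\sum_{x,y}A(x,y)>0$ and call $E/N^2$ its *density*. For $N\times N$ matrices, set
$$\langle X,Y\rangle=\frac1{N^2}\sum_{x,y}X(x,y)Y(x,y),\qquad \|X\|_t=\Big(\frac1{N^2}\sum_{x,y}|X(x,y)|^t\Big)^{1/t}.$$
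The spectral norm $\|X\|_{\rm op}$ is not normalized. We write $X=X_+-X_-$ for the entrywise positive and negative parts, and $J$ for an all-ones matrix. Logarithms are in base 2. We treat only the graph part of the graph-signals in [1].

**Cut metric.** As in [1], the cut norm is normalized by the number of edges of the target graph:
$$\|X\|_\square=\frac1E\max_{U,V\subset[N]}\Big|\sum_{x\in U,\,y\in V}X(x,y)\Big|.$$

**Intersecting community graphs.** A $K$-ICG is a matrix $C=Q\,{\rm diag}(r)\,Q^\top$ with $Q\in\mathbb R^{N\times K}$ and $r\in\mathbb R^K$. It is *hard* if $Q$ has entries in $\{0,1\}$. Every $K$-ICG is symmetric and has rank at most $K$.

**Definition 2.1.** The *negative mass* of $C$, relative to the target graph, is
$${\rm neg}(C)=\frac1E\sum_{x,y}C_-(x,y).$$

**Definition 2.2.** $K(p,\epsilon,\tau)$ is the least $K$ such that every graph $A$ of density at least $p$ has a $K$-ICG $C$ with $\|A-C\|_\square\le\epsilon$ and ${\rm neg}(C)\le\tau$.

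Our upper bound uses hard ICGs, and our lower bounds use only symmetry and rank. The results therefore hold for every soft affiliation model of [1].

## 3 Approximation of graphs with little negative weight

Throughout, $\epsilon>0$, $\tau\ge0$, and
$$\delta=\epsilon+\tau,\qquad \kappa=\frac{\log(2+\tau/\epsilon)}{\sqrt\delta}.$$

### 3.1 A weak regularity lemma with bounded negative mass

**Theorem 3.1.** *There is an absolute constant $c_1$ such that, if $\delta\le1$, every graph $A$ of density $p$ has a hard $K$-ICG $C$ with*
$$\|A-C\|_\square\le\epsilon,\qquad {\rm neg}(C)\le\tau,\qquad K\le(2/p)^{c_1\kappa}.$$

The proof is in Appendix B. The case $\tau=0$ gives an entrywise nonnegative ICG with $(2/p)^{O(1/\sqrt\epsilon)}$ communities.

### 3.2 The lower bound

**Theorem 3.2.** *There are absolute constants $c_2,\delta_0>0$ such that the following hold whenever $\delta\le\delta_0$.*

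*(a) If $0<p\le\delta^{1/4}$, then*
$$\log K(p,\epsilon,\tau)\ \ge\ c_2\,\frac{\kappa\,\log(1/p)}{\log(1/\delta)}.$$

*(b) If $0<p\le1/2$, then*
$$\log K(p,\epsilon,\tau)\ \ge\ c_2\,\delta^{-2/5}\log(2+\tau/\epsilon).$$

The graphs are explicit. They are constructed and analyzed in Appendix C.

### 3.3 Approximation capabilities of ICGs with little negative weight

**No negative weight.** For small $\epsilon$ and $p\le\epsilon^{1/4}$, the two theorems give
$$(1/p)^{\Omega\left(1/(\sqrt\epsilon\,\log(1/\epsilon))\right)}\ \le\ K(p,\epsilon,\epsilon)\ \le\ K(p,\epsilon,0)\ \le\ (1/p)^{O(1/\sqrt\epsilon)}.$$
Without a sign constraint, the dependence on $1/p$ is linear at every accuracy. With it, the power of $1/p$ grows as the error shrinks. Allowing negative mass as large as $\epsilon$ does not change this.

**A fixed fraction of negative weight.** Here the bounds match up to constants in the exponent.

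**Corollary 3.3.** *Fix $\tau\in(0,\delta_0/2]$. For $0<\epsilon\le\tau$ and $0<p\le1/2$,*
$$\log K(p,\epsilon,\tau)=\Theta_\tau\big(\log(1/p)\log(1/\epsilon)\big).$$

*Proof.* We have $\tau\le\delta\le2\tau$ and $\log(2+\tau/\epsilon)=\Theta_\tau(\log(1/\epsilon))$. Theorem 3.1 gives the upper bound. If $p\le\delta^{1/4}$, Theorem 3.2(a) gives the lower bound. Otherwise $\log(1/p)=\Theta_\tau(1)$, and Theorem 3.2(b) gives it. ∎

Consequently, any regularity lemma whose rank is polynomial in $1/p$ and $1/\epsilon$ must, on some graphs, produce negative mass above an absolute positive constant. This holds however the approximation is computed.

## 4 Learning with nonnegative ICGs

On a $\Delta$-regular graph, the comparison between $NK$ and $E$ in [1, Section 3.3] favors ICGs when $K<\Delta$. For $\Delta\approx N^\alpha$ and fixed error, signed ICGs need only $O(N^{1-\alpha})$ communities, so $\alpha>1/2$ suffices.

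**Theorem 4.1.** *Let $\alpha,\eta\in(0,1)$. There are $\epsilon>0$ and arbitrarily large $\Delta$-regular graphs $A$, with $(N/2)^\alpha\le\Delta\le N^\alpha$, such that every $K$-ICG $C$ with $\|A-C\|_\square\le\epsilon$ satisfies the following.*

*(a) If ${\rm neg}(C)\le\epsilon$, then $K\ge N^{1-\alpha/2-\eta}$.*

*(b) If all entries of $C$ lie in $[0,1]$, then $K\ge N^{1-\eta}$.*

The proof is in Appendix C.4. For $1/2<\alpha<2/3$ and small $\eta$, part (a) gives $K\gg\Delta$ on graphs inside the semi-dense regime. For $[0,1]$-valued ICGs, part (b) gives the same conclusion for every $\alpha<1$.

## 5 Related work

**Intersecting communities and stochastic block models.** The regularity lemmas for ICGs [1] and for their directed, densifying variant [8] leave the entries unconstrained. The closest work to our question is PieClam, by Zilberg and Levie [7]. For a related decoder and metric, they prove universality in dimension $\tilde O(\epsilon^{-2})$ when negative weights are allowed. Inside a fixed cone that guarantees nonnegative weights, their dimension is $2^{\tilde O(\epsilon^{-2})}$. Both are upper bounds. Theorem 3.2 shows that, for ICGs, a superpolynomial gap is unavoidable.

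**The weak regularity lemma.** Frieze and Kannan [2] give a short signed decomposition and a nonnegative approximation by a partition. Conlon and Fox [4] show that the partition can need $2^{\Omega(\epsilon^{-2})}$ parts. Theorem 3.1 shows that nonnegativity alone costs much less. Alon [3] proves a rank lower bound of order $1/p$ without any sign constraint. Fox, Lovász and Zhao [5] discuss the algorithmic difficulties caused by cut decompositions whose entries leave $[0,1]$.

One can also obtain nonnegative entries by applying a nonlinearity to a short decomposition. Trevisan, Tulsiani and Vadhan [9] use truncation. Ivan and Vladu [6] exponentiate a sum of $O(\epsilon^{-2}\log(2/p))$ cut matrices. These approximations have short descriptions, but the rank bound they yield is exponential in the number of cuts.

**Origins of the techniques.** Combining duality with polynomials of a test function comes from the proofs of the dense model theorem by Gowers [10] and by Reingold, Trevisan, Tulsiani and Vadhan [11]. The square-root saving from Chebyshev polynomials is classical (see [12]), and our sampling step follows Bruck and Smolensky [13]. The lower bound uses Paturi's theorem [14] and the spectral argument of the pattern matrix and block composition methods [15, 16]. Our graphs are relatives of the orthogonality graphs studied by Frankl and Rödl [17].

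## 6 Summary

We quantified the trade-off between the size of an ICG and its negative weight. For small $\delta$ and $p\le\delta^{1/4}$, we determined $\log K$ up to a factor $O(\log(1/\delta))$. For a small fixed positive budget, we determined it up to constants.

Three gaps remain. We do not know whether the logarithmic factor can be removed. For dense graphs and $\tau=0$, the power of $1/\epsilon$ in $\log K$ is known only to lie between $2/5$ and $1/2$. Finally, we do not claim that the edge exponent $5/3$ from Theorem 4.1(a) is sharp. Theorem 3.1 is also an existence result, and says nothing about what gradient descent finds.

## References

[1] B. Finkelshtein, İ. İ. Ceylan, M. Bronstein, R. Levie. Learning on large graphs using intersecting communities. arXiv:2405.20724, 2024.

[2] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[3] N. Alon. Approximating sparse binary matrices in the cut-norm. *Linear Algebra Appl.* 486, 2015.

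[4] D. Conlon, J. Fox. Bounds for graph regularity and removal lemmas. *Geom. Funct. Anal.* 22, 2012.

[5] J. Fox, L. M. Lovász, Y. Zhao. A fast new algorithm for weak graph regularity. arXiv:1801.05037, 2018.

[6] T. Ivan, A. Vladu. A faster deterministic weak regularity lemma. arXiv:2612.09343, 2026.

[7] D. Zilberg, R. Levie. PieClam: a universal graph autoencoder based on overlapping inclusive and exclusive communities. arXiv:2409.11618, 2024.

[8] J. Kouchly, B. Finkelshtein, M. Bronstein, R. Levie. Efficient learning on large graphs using a densifying regularity lemma. arXiv:2504.18273, 2025.

[9] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[10] W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. London Math. Soc.* 42, 2010.

[11] O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. FOCS, 2008.

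[12] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.

[13] J. Bruck, R. Smolensky. Polynomial threshold functions, AC⁰ functions, and spectral norms. *SIAM J. Comput.* 21, 1992.

[14] R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. STOC, 1992.

[15] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.* 40, 2011.

[16] Y. Shi, Y. Zhu. Quantum communication complexity of block-composed functions. *Quantum Inf. Comput.* 9, 2009.

[17] P. Frankl, V. Rödl. Forbidden intersections. *Trans. Amer. Math. Soc.* 300, 1987.

## Appendix A. The weak regularity lemma and Paturi's theorem

Besides the minimax theorem and Hoeffding's inequality, we use two published results.

**Theorem A.1** (Frieze and Kannan [2]). *For every graph $A$ and $\gamma\in(0,1]$, there is a partition of $[N]$ into $2^{O(1/\gamma^2)}$ parts with the following property. The matrix $\bar A$ obtained by averaging $A$ over each pair of parts satisfies $|\langle A-\bar A,\mathbf 1_U\mathbf 1_V^\top\rangle|\le\gamma$ for all $U,V\subset[N]$.*

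**Theorem A.2** (Paturi [14], upper bound). *There is an absolute constant $c_P\ge1$ with the following property. Let $1\le w\le m$, and let $f:\{\pm1\}^m\to\{\pm1\}$ be symmetric and constant on the inputs with more than $w$ minus signs. Then some real multilinear polynomial $\pi$ of degree at most $c_P\sqrt{wm}$ satisfies $|\pi-f|\le2/3$ on $\{\pm1\}^m$.*

## Appendix B. Proof of the regularity lemma with bounded negative mass

### B.1 A nonnegative polynomial

**Lemma B.1.** *Let $\delta,p\in(0,1]$, and let $\ell$ be the least odd integer with $\ell\ge\log(10/p)/\sqrt\delta$. There is a polynomial $\varphi$ of degree $\ell-1$, nonnegative on $\mathbb R$, whose coefficients are nonnegative and sum to at most $4^\ell$, such that*
$$\big(a-\varphi(t)\big)\,t\ \le\ \frac{\delta a}2+\frac{\delta p}4\big(1+t^{2\ell}\big)\qquad\text{for all }a\in[0,1],\ t\in\mathbb R.\tag{1}$$

*Proof.* Let $T_\ell$ be the Chebyshev polynomial of the first kind. Since $T_\ell(1)=1$,
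$$\varphi(t)=\frac{\delta p}{8}\cdot\frac{T_\ell(1+t)-1}{t}$$
is a polynomial of degree $\ell-1$. All roots of $t\mapsto T_\ell(1+t)$ are negative, so its coefficients are nonnegative. They sum to $T_\ell(2)\le4^\ell$. This proves the claim about the coefficients of $\varphi$, and shows that $\varphi$ is nonnegative and nondecreasing on $[0,\infty)$. As $\ell$ is odd, $T_\ell(1+t)\le1$ for all $t<0$, so $\varphi\ge0$ there too.

We check (1) in four ranges.

- If $0\le t\le\delta/2$, the left side is at most $\delta a/2$.
- If $t\ge\delta/2$, use
$$T_\ell(1+\delta/2)\ge\tfrac12(1+\sqrt\delta)^\ell\ge\tfrac12\,2^{\ell\sqrt\delta}\ge5/p.$$
It gives $\varphi(t)\ge\varphi(\delta/2)\ge(5-p)/4\ge1$, so the left side is at most $0$.
- If $-2\le t<0$, then $|T_\ell(1+t)|\le1$. The left side is at most $|t|\varphi(t)\le\delta p/4$.
- If $t<-2$, then $|T_\ell(1+t)|\le(2|t|)^\ell\le t^{2\ell}$. The left side is at most $|t|\varphi(t)\le\frac{\delta p}8(1+t^{2\ell})$. ∎

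### B.2 The community norm

Let $A$ have density $p$. Apply Theorem A.1 with $\gamma=\epsilon p$. Then $\|A-\bar A\|_\square\le\epsilon$, and $\bar A$ has entries in $[0,1]$ with average $p$.

Let $\mathcal S$ be the space of symmetric matrices that are constant on each pair of parts. It is spanned by the cliques $B_W=\mathbf 1_W\mathbf 1_W^\top$, where $W$ ranges over unions of parts. Define a norm on $\mathcal S$ by
$$\nu(X)=\min\Big\{\sum_W|r_W|\ :\ X=\sum_W r_WB_W\Big\}.$$
Every entry of $X$ is at most $\nu(X)$ in absolute value, and $\nu(J)=1$. The entrywise product of $B_W$ and $B_{W'}$ is $B_{W\cap W'}$, so $\nu$ is submultiplicative under entrywise products. In this appendix, all powers and polynomials of matrices are entrywise.

For $X\in\mathcal S$, the maximum in the cut norm is attained at unions of parts, by bilinearity. The identity
$$\mathbf 1_U\mathbf 1_V^\top+\mathbf 1_V\mathbf 1_U^\top=B_{U\cup V}+B_{U\cap V}-B_{U\setminus V}-B_{V\setminus U}$$
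then gives
$$\|X\|_\square\le\frac2p\max_{\nu(G)\le1}\langle X,G\rangle.\tag{2}$$

### B.3 Passing one test

Take $\ell$ and $\varphi$ from Lemma B.1, and put $L=2(2\delta/\epsilon)^{2\ell}$. The set
$$\mathcal C=\{C\in\mathcal S:\ \nu(C)\le L,\ {\rm neg}(C)\le\tau\}$$
is compact and convex.

**Lemma B.2.** *For every $G\in\mathcal S$ with $\nu(G)\le1$, there is $C\in\mathcal C$ with $\langle\bar A-C,G\rangle\le\epsilon p$.*

*Proof.* Let $\mu=\max\{\|G\|_{2\ell},\epsilon/\delta\}$, so that $\epsilon/\delta\le\mu\le1$. The matrix $F=\varphi(G/\mu)$ is nonnegative, and $\nu(F)\le4^\ell(\delta/\epsilon)^\ell\le L/2$.

Apply (1) to each entry, with $a=\bar A(x,y)$ and $t=G(x,y)/\mu$. The average of $t^{2\ell}$ is at most $1$. Averaging and multiplying by $\mu$ gives
$$\langle\bar A-F,G\rangle\le\mu\delta p.$$
If $\mu=\epsilon/\delta$, take $C=F$.

Otherwise $\mu=\|G\|_{2\ell}$. Put $D=\tau p\,(G/\mu)^{2\ell-1}$ and $C=F+D$. Since $\|G\|_{2\ell-1}\le\mu$, we have $\|D\|_1\le\tau p$, and hence ${\rm neg}(C)\le\tau$. Also $\nu(D)\le(\delta/\epsilon)^{2\ell}\le L/2$, so $C\in\mathcal C$. Finally $\langle D,G\rangle=\tau p\mu$, which gives
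$$\langle\bar A-C,G\rangle\le\mu(\delta-\tau)p\le\epsilon p.\qquad∎$$

### B.4 Proof of Theorem 3.1

By Lemma B.2 and the minimax theorem, a single $C_0\in\mathcal C$ satisfies $\langle\bar A-C_0,G\rangle\le\epsilon p$ for all $G$ with $\nu(G)\le1$. By (2), $\|\bar A-C_0\|_\square\le2\epsilon$.

We next reduce the number of cliques. If $C_0=0$, put $C_1=0$. Otherwise write $C_0=\sum_Wr_WB_W$ with $\sum_W|r_W|=\nu(C_0)$. Consider the random matrix that equals $\nu(C_0)\,{\rm sign}(r_W)B_W$ with probability $|r_W|/\nu(C_0)$. Its mean is $C_0$ and its entries lie in $[-L,L]$. Let $C_1$ be the average of $M$ independent copies.

By Hoeffding's inequality, a given entry of $C_1-C_0$ exceeds $\gamma$ in absolute value with probability at most $2\exp(-M\gamma^2/(2L^2))$. There are $2^{O(1/\gamma^2)}$ pairs of parts. So for some $M=O(L^2/\gamma^4)$, some outcome has $|C_1-C_0|\le\gamma$ everywhere.

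Set $C=C_1+\gamma J$. This is a hard ICG with $K=O(L^2/\gamma^4)$ communities, and $C_0\le C\le C_0+2\gamma J$ entrywise. Therefore ${\rm neg}(C)\le\tau$ and
$$\|A-C\|_\square\le\epsilon+2\epsilon+2\epsilon=5\epsilon.$$

We have $\log L=O(\kappa\log(2/p))$. Moreover $\kappa\ge1$ and $\log(1/\epsilon)=\log(\delta/\epsilon)+\log(1/\delta)=O(\kappa)$. Hence $\log K=O(\kappa\log(2/p))$. Replacing $\epsilon$ by $\epsilon/5$ changes $\kappa$ by at most a constant factor, and completes the proof. ∎

## Appendix C. Graphs that require negative weights

### C.1 The construction

The parameters are positive integers $b,k,m,u$, with $k$ divisible by $4$. Put $n=4^b$ and
$$Z=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes(2I_4-J_4)^{\otimes b}.$$
This is a symmetric $2n\times2n$ sign matrix with unit diagonal and zero row sums. Since $(2I_4-J_4)^2=4I_4$ as a matrix product, $\|Z\|_{\rm op}=2\sqrt n$.

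Let $\Omega=[2n]^{m\times k}$ and $N_0=|\Omega|=(2n)^{mk}$. For $x,y\in\Omega$, define
$$z_{ij}(x,y)=Z(x_{ij},y_{ij}),\qquad q_i=\sum_{j=1}^kz_{ij},\qquad s_i=\prod_{j=1}^kz_{ij}.$$
Join $x$ and $y$ when $q_1=\dots=q_m=0$. There are no loops, because $q_i(x,x)=k$.

Let $A$ be the disjoint union of $u$ copies of this graph, so that $N=uN_0$. Call a pair of nodes *internal* if both lie in the same copy. We regard a function on $\Omega^2$ as an $N\times N$ matrix by placing it on each copy and setting all other entries to zero.

For fixed $x$ and uniform $y$, the $z_{ij}$ are independent uniform signs. So $A$ is regular, with degree
$$\Delta=N_0\Big(2^{-k}\binom k{k/2}\Big)^m\ \ge\ N_0\,(2k)^{-m/2}.\tag{3}$$
Because $4\mid k$, we also have
$$q_i=0\ \Longrightarrow\ s_i=(-1)^{k/2}=1.\tag{4}$$

### C.2 The rank bound

**Proposition C.1.** *For every $\eta\in(0,1)$ there is $c(\eta)\in(0,1)$ with the following property. Put*
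$$\omega=32n^2\epsilon+\tau,\qquad\Lambda=n^{(1-\eta)km/2},$$
*and suppose that $k^2\omega\le c(\eta)$. Then every symmetric $C$ with $\|A-C\|_\square\le\epsilon$ and ${\rm neg}(C)\le\tau$ satisfies*
$${\rm rank}\,C\ge u\Lambda/16.$$
*If its entries also lie in $[0,1]$, then ${\rm rank}\,C\ge u\Delta\Lambda^2/(128N_0)$.*

*Proof.* Let $\beta=(\eta/c_P)^2$ and $c(\eta)=\beta/48$. In this proof, $p=\Delta/N$ is the density of $A$.

**Step 1: locating the positive mass.** For $U,V\subset\Omega$, let $R_{U,V}=I_u\otimes\mathbf 1_U\mathbf 1_V^\top$. It is the expectation of $(\sigma\otimes\mathbf 1_U)(\sigma\otimes\mathbf 1_V)^\top$ over uniform $\sigma\in\{\pm1\}^u$. Each such matrix is a signed sum of four rectangles, so
$$|\langle A-C,R_{U,V}\rangle|\le4\epsilon p.\tag{5}$$
In particular,
$$\langle C_+,R_{\Omega,\Omega}\rangle\ge(1-4\epsilon)p.\tag{6}$$

Let
$$h=\frac1m\sum_iq_i^2=\frac1m\sum_i\sum_{j,j'}z_{ij}z_{ij'}.$$
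Then $0\le h\le k^2$ and $\langle A,h\rangle=0$. On $\Omega^2$, the sign matrix $z_{ij}z_{ij'}$ has at most $4n^2$ distinct rows. It is therefore a signed sum of at most $8n^2$ matrices $R_{U,V}$. By (5), $\langle C,h\rangle\le32n^2k^2\epsilon p$. Since $\langle C_-,h\rangle\le k^2\tau p$, it follows that $\langle C_+,h\rangle\le k^2\omega p$.

Call an internal pair *bad* if more than $\beta m$ of its signs $s_i$ equal $-1$. By (4), $h>\beta$ on bad pairs. Hence
$$\langle C_+,\mathbf 1_{\rm bad}\rangle\le k^2\omega p/\beta.\tag{7}$$

**Step 2: a test of small spectral norm.** Define $f(s)=\prod_is_i$ if $s$ has at most $\beta m$ minus signs, and $f(s)=1$ otherwise. If $\beta m\ge1$, Theorem A.2 gives a multilinear $\pi$ of degree at most $\eta m$ with $|\pi-f|\le2/3$. If $\beta m<1$, then $f\equiv1$ and we take $\pi=1$.

Put $\psi(s)=\pi(s)\prod_is_i$. Then $|\psi|\le5/3$ everywhere, and $\psi\ge1/3$ on inputs with at most $\beta m$ minus signs. On the cube,
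$$\psi(s)=\sum_{|S|\ge(1-\eta)m}\hat\psi(S)\prod_{i\in S}s_i,\qquad|\hat\psi(S)|\le2.$$
Let $\Psi(x,y)=\psi(s_1(x,y),\dots,s_m(x,y))$ on internal pairs, and $0$ on other pairs. Entrywise,
$$|\Psi|\le2,\qquad\Psi\ge\tfrac13R_{\Omega,\Omega}-2\cdot\mathbf 1_{\rm bad}.\tag{8}$$

On $\Omega^2$, the matrix $Y_S(x,y)=\prod_{i\in S}s_i(x,y)$ is a tensor product of $k|S|$ copies of $Z$ and $k(m-|S|)$ copies of $J_{2n}$. Thus $\|Y_S\|_{\rm op}=N_0n^{-k|S|/2}$. Since $ZJ_{2n}=J_{2n}Z=0$, the symmetric matrices $Y_S$ have mutually orthogonal ranges. The spectral norm of a linear combination of them is therefore the largest norm of its terms. Taking $u$ diagonal copies does not change the norm, so
$$\|\Psi\|_{\rm op}\le2N_0/\Lambda.\tag{9}$$

**Step 3: removing heavy rows.** Let $H$ be the set of nodes $x$ with $\sum_y|C(x,y)|>2\Delta$, and let $\Sigma=\sum_{x\in H}\sum_y|C(x,y)|$. Using $|C|=C+2C_-$ and the cut bound on $H\times[N]$,
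$$\Sigma\le|H|\Delta+(\epsilon+2\tau)E\le\Sigma/2+2\omega E.$$
So $\Sigma\le4\omega E$.

Obtain $C'$ from $C$ by setting the rows and columns in $H$ to zero. It is symmetric, and its absolute row sums are at most $2\Delta$. Therefore
$${\rm rank}\,C'\le{\rm rank}\,C,\qquad\|C'\|_{\rm op}\le2\Delta,\qquad\|C-C'\|_1\le8\omega p.\tag{10}$$

**Step 4: comparing the two estimates.** By (6), (7), (8) and (10),
$$\frac{\langle C',\Psi\rangle}p\ \ge\ \frac{1-4\epsilon}3-\frac{2k^2\omega}\beta-2\tau-16\omega\ \ge\ \frac13-\frac{4k^2\omega}\beta\ \ge\ \frac14.$$
The middle inequality uses $4\epsilon/3+2\tau+16\omega\le19\omega$ and $2k^2/\beta\ge32$. Equivalently, ${\rm Tr}(C'\Psi)\ge E/4$.

Let $r={\rm rank}\,C$. By (9) and (10),
$$\frac{uN_0\Delta}4=\frac E4\le r\,\|C'\|_{\rm op}\|\Psi\|_{\rm op}\le\frac{4r\Delta N_0}{\Lambda}.$$
This is the first claim.

If $C$ has entries in $[0,1]$, then $\sum C'(x,y)^2\le\sum C(x,y)\le2E$. So the singular values of $C'$ sum to at most $\sqrt{2rE}$, and
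$$E/4\le\sqrt{2rE}\cdot2N_0/\Lambda.$$
Squaring and substituting $E=uN_0\Delta$ gives the second claim. ∎

### C.3 Proof of Theorem 3.2

Take $\eta=1/2$ and $u=1$. Let $n$ be the largest power of $4$ with $n\le4\sqrt{1+\tau/\epsilon}$. Then $n\ge4$ and $n^2\ge1+\tau/\epsilon$, and so
$$\log n\ge\tfrac14\log(2+\tau/\epsilon),\qquad\omega\le513\,\delta.$$
Whenever Proposition C.1 applies and $k\ge16$, it gives
$$\log{\rm rank}\,C\ \ge\ \frac{km}4\log n-4\ \ge\ \frac{km}8\log n\ \ge\ \frac{km}{32}\log(2+\tau/\epsilon).\tag{11}$$

**(a)** Let $k$ be the largest multiple of $4$ with $513\,\delta k^2\le c(1/2)$. If $\delta_0$ is small enough, then $k\ge16$ and $k=\Omega(\delta^{-1/2})$. Also $2k\le\delta^{-1/2}$. Put
$$m=\Big\lfloor\frac{4\log(1/p)}{\log(1/\delta)}\Big\rfloor.$$
Since $p\le\delta^{1/4}$, we have $m\ge1$, and hence $m\ge2\log(1/p)/\log(1/\delta)$. By (3), the density of $A$ is at least $(2k)^{-m/2}\ge\delta^{m/4}\ge p$. Now (11) proves (a).

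**(b)** Take $m=1$, and let $A^*$ be the disjoint union of $A$ and a complete graph on $3N$ nodes. It has $4N$ nodes, and its edge count $E^*$ satisfies
$$8N^2\le3N(3N-1)\le E^*\le16N^2\le16\sqrt{2k}\,E.$$
So its density is at least $1/2$.

Suppose that $C^*$ approximates $A^*$ with cut error at most $\epsilon$ and negative mass at most $\tau$. Restrict it to the nodes of $A$. The rank does not increase, and renormalizing by $E$ multiplies both bounds by at most $16\sqrt{2k}$. Proposition C.1 therefore applies to the restriction if
$$16\sqrt{2k}\cdot513\,\delta k^2\le c(1/2).$$
For small $\delta_0$, the largest multiple of $4$ satisfying this is at least $16$ and is $\Omega(\delta^{-2/5})$. Now (11) proves (b). ∎

### C.4 Proof of Theorem 4.1

Take $k=4$, so that $N_0=(16n^4)^m$ and $\Delta=(6n^4)^m$. Fix a power of four $n$ large enough that
$$n\ge(2n)^{1-\eta/4}\qquad\text{and}\qquad(6n^4)^{1/\alpha}\ge16n^4.$$
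Fix $\epsilon>0$ with $16(32n^2+1)\epsilon\le c(\eta/4)$. For each $m$, take $u=\lceil\Delta^{1/\alpha}/N_0\rceil$. Since $\Delta^{1/\alpha}\ge N_0$, we have $\Delta^{1/\alpha}\le N\le2\Delta^{1/\alpha}$, which is the required range of degrees.

Apply Proposition C.1 with $\tau=\epsilon$ and with $\eta/4$ in place of $\eta$. The choice of $n$ gives
$$\Delta\ge n^{4m}\ge N_0^{1-\eta/4},\qquad\Lambda^2=n^{4m(1-\eta/4)}\ge N_0^{1-\eta/2}.$$
Since $u=N/N_0$, $N_0\le N$ and $\Delta\le N^\alpha$, the two bounds of the proposition satisfy
$$\frac{u\Lambda}{16}\ge\frac{N\,N_0^{-3\eta/8}}{16\sqrt\Delta}\ge\frac{N^{1-\alpha/2-3\eta/8}}{16},\qquad\frac{u\Delta\Lambda^2}{128N_0}\ge\frac{N^{1-3\eta/4}}{128}.$$
For all large $m$, these exceed $N^{1-\alpha/2-\eta}$ and $N^{1-\eta}$ respectively. ∎
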